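# Watermark Evidence under a Fixed Output Head: Tail Certificates and Near-Matching Erasure Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many modifications of an open-weight language model change the internal layers and keep the output head. We study how much of a watermark stored in that head they can erase, assuming untruncated sampling. Let $V$ be the vocabulary size and $m$ the hidden width.

For every head, we certify a watermark with $O(m)$ random green lists against key-aware replacement of all other layers. The scored list must keep a fixed positive weight, which is automatic for a bias watermark. If the logits change by span at most $R$, evidence survives on tokens ranked beyond roughly $me^R$. For Gaussian heads, an attack erases the evidence on all likelier tokens, up to logarithmic factors in the cutoff. For these heads and a fixed watermark strength, the largest certifiable span is asymptotically $\log(V/m)+O(\log\log V)$.

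We then treat a Gaussian bias watermark after fine-tuning to convergence on key-independent data. We prove a miss bound with small explicit constants. It is informative when enough tokens come from a tail whose effective size exceeds both $m$ and the text length by a sufficient factor.

Finally, we show that weak bias watermarks can be erased exactly with vanishing span if the token embeddings lie on an ellipsoid. For Gaussian heads with polynomial vocabulary size $V\ge m^{5/2}$, some arbitrarily weak watermarks require span $\log(V/m^{3/2})+O(\log\log V)$.

## 1 Introduction

An open-weight watermark is useful only if it outlasts the changes that users make to the weights. OpenStamp stores its watermark in a low-rank update of the output head [1]. Shekhar, Samaraweera, and Howard [19] model a later modification as a logit residual of bounded span, and compute the worst-case evidence exactly. Their miss-probability certificate equals one in all eight experimental conditions.

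Their model has a built-in ceiling. Once the budget reaches the span of the watermark, the attacker may subtract the watermark, and no verifier can succeed. The fine-tuning attack in their experiments has less freedom, because it leaves the head fixed. Every residual it produces lies in an $m$-dimensional subspace of $\mathbb R^V$. The same holds for any pruning, quantization, merging, or retraining confined to the other layers.

We ask what a fixed head protects when the other layers, which we call the *backbone*, may compute any function of the prefix. Counting dimensions does not answer this. The verifier sees one token per prefix, so an attacker can vary the hidden state and imitate a mixture of softmax laws. These mixtures can fill a full-dimensional region of the simplex.

Our contributions are as follows.

- **A certificate for every head.** We give a text verifier whose miss bound holds simultaneously for all backbones that keep the scored list active and the tail of the next-token law spread out. The attacker may know the key and the base model. False positives are controlled for all key-independent text (Theorem 4.1).
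- **A near-matching attack.** For Gaussian heads, the two results determine the protected token rank, $me^R$, up to logarithmic factors. They give corresponding upper and lower bounds on the text length needed by the best verifier (Theorem 4.2 and Corollary 4.3).
- **Survival under unlimited fine-tuning.** For a Gaussian bias watermark and any head, we bound misses after exact cross-entropy minimization on key-independent data. The bound requires a tail of effective size above $m+1$ and uses no span budget (Theorem 4.4).
- **A transition for weak watermarks.** Exact erasure of weak bias watermarks is governed by ellipsoid fitting. For Gaussian heads, the required span stops vanishing when $V$ reaches order $m^2$ (Theorems 4.6 and 4.7).

Section 2 discusses earlier work, and Section 3 defines the verifier and attacker. Section 4 states the results, and Section 5 describes their numerical scope. Proofs are in Appendix A.

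## 2 Related Work

**Text watermarks and open weights.** Green-list detection is due to Kirchenbauer et al. [16], and Zhao et al. [23] analyze a fixed list. GaussMark and MarkTune embed signals in weights and control false positives exactly [5, 24]. Experiments show that fine-tuning weakens existing open-weight watermarks [1, 13].

**Robustness guarantees.** Christ et al. [7] prove unremovability of a Gaussian bias watermark. Their text guarantee lets the attacker edit only the output biases. It also assumes a Gaussian posterior for the base model and independent token scores. We treat the complementary attacker, who edits everything except the head, and need neither assumption. Randomized smoothing certifies small parameter balls [2], and [19] certifies small logit balls. Our certificate remains valid at spans where the model of [19] admits perfect erasure.

**The softmax bottleneck.** Yang et al. [22] identified the rank constraint and used mixtures to relax it. Basri and Jacobs [3] show that a single softmax can match the probabilities of many leading tokens. Our attack uses mixtures to control a number of tokens that grows exponentially with the span. Finlayson et al. use the moment equations of a trained softmax for decoding [10]. They also identify models from log-probability vectors [11]. The ellipse in that work comes from normalized hidden states, whereas ours passes through token embeddings.

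**Mathematical tools.** We use halfspace counting [8], Euclidean sections of $\ell_1$ [12, 14], and Gaussian integration by parts [4, 20]. The ellipsoid fitting conjecture of Saunderson, Parrilo, and Willsky [18] was proved in 2026 [9, 15, 17]. We use its feasibility half.

## 3 Model

### 3.1 Paired models and detector

Fix a prompt and a continuation length $N$. At position $t$, the base backbone produces $h_t\in\mathbb R^m$. The head consists of $W\in\mathbb R^{V\times m}$, with rows $w_v$, and a bias $b$. The base and marked laws are

$$
p_t=\operatorname{softmax}(Wh_t+b),\qquad q_t=\operatorname{softmax}(Wh_t+b+d_t),
$$

where

$$
d_t=Gs_t,\qquad s_t=SPh_t+s_0\in\mathbb R^L .
$$

The key $G\in\{0,1\}^{V\times L}$ has independent Bernoulli$(\gamma)$ entries, with $0<\gamma<1$. It is independent of the base model and of $S,P,s_0$. We absorb the watermark strength into $s_t$. The case $s_0=0$ is OpenStamp, and the case $S=0$ is a *bias watermark*.

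Assume $V\ge m+L+2$ and $\|s_t\|_1\le B$. Then $\operatorname{osc}(d_t)\le B$, where $\operatorname{osc}(x)=\max_vx(v)-\min_vx(v)$. Let $j_t$ index the largest entry of $s_t$. Let $\tau_t(n)$ be the mass of $p_t$ outside its $n$ likeliest tokens, so that $\tau_t(n)=0$ for $n\ge V$.

For a strength $\delta>0$, put

$$
\kappa=\frac{\gamma}{\gamma+(1-\gamma)e^{-\delta}}-\gamma .
$$

The *tail verifier* has integer parameters $1\le n<V$ and $M\ge1$. Let $\theta_t>0$ solve $\sum_v\min\{p_t(v),\theta_t\}=n\theta_t$. The verifier proceeds as follows.

1. It *retains* the token $Y_t$ with probability $\min\{1,\theta_t/p_t(Y_t)\}$, using fresh private randomness.
2. It *counts* a retained token unless that token was counted earlier, and it stops after $M$ counts.
3. It flags the text if $M$ tokens were counted and at least $(\gamma+\kappa/4)M$ of them satisfy $G_{Y_t,j_t}=1$.

At most $n$ tokens have probability at least $\theta_t$. Hence the base retention probability $n\theta_t$ is at least $\tau_t(n)$. A retained base token has law

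$$
\bar p_t=\min\{p_t,\theta_t\}/(n\theta_t)\le 1/n .
$$

### 3.2 Threat model and assumptions

A *fixed-head modification* replaces $h_t$ by an arbitrary state $\widetilde h_t$. This state may depend on the prefix, the key, the base model, and the attacker's randomness. Tokens are sampled without truncation from

$$
\widetilde q_t=\operatorname{softmax}(W\widetilde h_t+b+G\widetilde s_t),\qquad \widetilde s_t=SP\widetilde h_t+s_0 .
$$

The residual is $r_t=(W+GSP)(\widetilde h_t-h_t)$. The modification has *span at most $R$* if $\operatorname{osc}(r_t)\le R$ at every prefix.

The modification is *active* if $\widetilde s_t(j_t)\ge\delta$ at every prefix. Every fixed-head modification of a bias watermark of strength $\delta$ is active. For OpenStamp this is a real restriction, since states in $\ker SP$ generate text that is independent of the key.

Edits to the head or its bias are outside the model.

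## 4 Results

### 4.1 From a fixed head to sequence-level evidence

Let $\nu_t$ be the law of $Y_t$ given the history, the state $\widetilde h_t$, and retention. For $\eta\in(0,1)$, define

$$
D=2(m+L)\log\frac{eV}{m+L}+\log\frac L\eta,\qquad
\lambda=\min\Big\{\frac{\gamma^2\kappa^2}{32D},\frac{\kappa}{8M}\Big\}.
$$

**Theorem 4.1 (Tail certificate for every head).**

(a) Text independent of $G$ is flagged with probability at most $e^{-M\kappa^2/8}$.

(b) With probability at least $1-\eta$ over $G$, the following holds for all active fixed-head modifications simultaneously. If

$$
\sum_v(\nu_t(v)-\lambda)_+\le\kappa/8\quad\text{at every prefix},\tag{1}
$$

then

$$
\Pr(M\text{ tokens are counted and the text is not flagged})\le e^{-M\kappa^2/8}.
$$

(c) Condition (1) holds if the span is at most $R$ and $n\ge e^{R+B}/\lambda$. It also holds, at any span, if $n\lambda>1$ and $D_{\rm KL}(\nu_t\Vert\bar p_t)\le\frac\kappa8\log(n\lambda)$ at every prefix.

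The hidden state can favor only halfspaces of token embeddings. There are too few halfspaces for any large one to be unusually red. An active attacker must therefore concentrate part of the tail on about $m\log V$ tokens, and a span budget limits this concentration.

### 4.2 From a span budget to erasure

Let $U=\{Wu+c\mathbf 1:SPu=0,\ c\in\mathbb R\}$. Residuals in $U$ leave all list weights unchanged. Define

$$
\Gamma=\min_{0\ne y\perp U}\frac{\|y\|_1^2}{\|y\|_2^2}.
$$

**Theorem 4.2 (Erasure on the likely tokens).** Fix any key and any $R\ge B+4$. Put

$$
n_-=\lfloor e^{R-B-4}\rfloor\,\lfloor\Gamma/R^2\rfloor .
$$

At every prefix there is a distribution over residuals in $U$, each of span at most $R$, whose averaged next-token law is at least $p_t$ on the $n_-$ likeliest base tokens.

Consequently, for every verifier, some deterministic backbone with these residuals satisfies

$$
\mathrm{TPR}\le\mathrm{FPR}+\Pr\nolimits_0(\text{some }Y_t\text{ has base rank above }n_-).\tag{2}
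$$

Here TPR and FPR are the true- and false-positive rates, and both FPR and $\Pr_0$ refer to the base law.

The attack boosts one small block of tokens at a time. Randomizing over blocks cancels the watermark on all of them.

Let $N^\star(R)$ be the least text length at which some verifier has base-law FPR at most $1/4$ and miss probability at most $1/4$ against every active fixed-head modification of span at most $R$. Write $\underline\tau$ and $\overline\tau$ for the infimum and supremum of $\tau_t$ over prefixes.

**Corollary 4.3 (How Much Text Is Needed at a Given Span?).** Fix $\gamma,\delta,B,\eta$, and let $V\to\infty$ with $m\ge\log^4V$ and $L\le m/2$. Suppose $s_t(j_t)\ge\delta$ at every prefix. Let $W$ have independent standard Gaussian entries and be independent of $SP$. The base backbone may depend on $W$.

For each $R\in[B+4,\log V]$, with probability at least $1-\eta-o(1)$,

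$$
\frac{1}{2\,\overline\tau\big(\lfloor c\,me^R/(R^2\log V)\rfloor\big)}
\le N^\star(R)\le
\frac{C}{\underline\tau\big(\lceil C\,me^R\log V\rceil\big)} .
$$

The constants depend only on $\gamma,\delta,B,\eta$, and the upper bound holds for each $R\ge0$. In particular:

- $N^\star(R)=\infty$ for $R\ge\log(V/m)+4\log\log V$.
- $N^\star(R)<\infty$ for $R\le\log(V/m)-2\log\log V$, if the base probabilities are bounded away from zero.

For example, if $\tau_t(n)\asymp n^{-a}$ uniformly over the relevant range, then $N^\star(R)=(me^R)^a$ up to powers of $\log V$. Without the fixed head, detection is impossible at every $R\ge B$.

### 4.3 Evidence after fine-tuning to convergence

Ordinary fine-tuning minimizes a loss on data that do not depend on the key. This gives a bound with much smaller constants.

In this subsection the watermark is the bias $d=\delta g$, with $g\sim N(0,I_V)$, as in [7]. At each prefix, let $\pi_t$ be any full-support data law that does not depend on $g$. The *converged model* $\widetilde q_t$ minimizes cross-entropy against $\pi_t$ over

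$$
\{\operatorname{softmax}(Wh+b+\delta g):h\in\mathbb R^m\}.
$$

This is the limit of unlimited data, training, and backbone capacity. The choice $\pi_t=p_t$ is allowed.

The verifier chooses a token set $T_t$ from the prefix, without using $g$. The set excludes previously counted tokens. One choice is the set of uncounted tokens beyond a fixed base rank. The verifier counts $Y_t$ when $Y_t\in T_t$. Let $\bar X$ be the average of $g$ over the first $M$ counted tokens. The text is flagged if $M$ tokens are counted and $\bar X\ge\vartheta$.

Put $\nu_t=\widetilde q_t(\cdot\mid T_t)$. For $n\le V$, let $\mathcal E$ be the event that $M$ tokens are counted and $\|\nu_t\|_2^2\le1/n$ at those $M$ positions. Thus $n$ is an effective size of the scored tail.

**Theorem 4.4 (Miss bound after unlimited fine-tuning).** Key-independent text is flagged with probability at most $1-\Phi(\vartheta\sqrt M)$, where $\Phi$ is the standard normal distribution function. Suppose

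$$
\Delta=\delta\Big(1-\sqrt{\tfrac{m+1}{n}}\Big)-\vartheta>0 .
$$

Then, for every head and all such data laws,

$$
\Pr(\mathcal E,\ \bar X<\vartheta)\le\frac1{\Delta^2}
\left(\frac{1+2\delta+\delta\sqrt N}{\sqrt n}+2\sqrt{\frac{\log(\sqrt2V/n)}{M}}\right)^2.\tag{3}
$$

The probability is over the key and the generated text.

Training removes at most $m+1$ directions of sensitivity to the key at each prefix. The term $\delta\sqrt N$ accounts for what the generated prefix reveals about the key.

A requirement $n>m$ is necessary for arbitrary heads. If the columns of $W$ indicate $m$ tokens, the converged model reproduces $\pi_t$ exactly on those tokens.

### 4.4 Weak watermarks and ellipsoid fitting

We now consider an arbitrary bias watermark $d\in\mathbb R^V$ and ask when it can be erased exactly. Exponentials of vectors are taken entrywise. Let $\mathcal K_R$ be the convex cone generated by $\{e^{Wu}:\operatorname{osc}(Wu)\le R\}$. Define

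$$
\rho(d)=\inf\{R:e^{-d}\in\mathcal K_R\},\qquad
\rho^\star(\delta)=\sup_{\operatorname{osc}(d)\le\delta}\rho(d),\qquad
\rho_0=\lim_{\delta\downarrow0}\rho^\star(\delta).
$$

**Proposition 4.5 (Exact erasure radius).** If $R>\rho(d)$, a randomized fixed-head modification of span at most $R$ generates exactly the base law. If $R<\rho(d)$ and the base probabilities are bounded away from zero, one verifier separates the base law from all such modifications, with both errors exponentially small in $N$.

The null hypothesis here is the base law, as in [19]. This subsection does not claim false-positive control for other text.

**Theorem 4.6 (Ellipsoid criterion).** Let the rows of $W$ be distinct and affinely span $\mathbb R^m$.

(a) Suppose the rows lie on an ellipsoid. Let $k$ be the least degree at which polynomials interpolate arbitrary values on the rows. Then $\rho^\star(\delta)\asymp\delta^{1/k}$ as $\delta\downarrow0$, with constants depending on $W$.

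(b) Suppose no nonzero convex polynomial of degree at most two vanishes on all rows. Then there are a green list $T$ and $R>0$ such that $\rho(\delta\mathbf 1_T)\ge R$ for every $\delta>0$. In particular, $\rho_0>0$.

In case (b), one score has zero first-order response to every backbone change and positive second-order response. Small modifications can only increase its mean.

**Theorem 4.7 (Gaussian heads).** Let $W$ have independent standard Gaussian entries, and fix $\varepsilon>0$. Each statement holds with probability tending to one as $m\to\infty$.

(a) If $m+1<V\le(1-\varepsilon)m^2/4$, then $\rho^\star(\delta)\asymp\sqrt\delta$ as $\delta\downarrow0$.

(b) If $V\ge(m+1)(m+2)/2$, then $\rho_0>0$.

(c) Suppose $V/m^2\to\infty$ and $\log V=O(\log m)$. Put

$$
R_1=\log\frac V{m^{3/2}},\qquad R_2=\sqrt{\tfrac43\log\frac Vm\,\log\frac V{m^2}} .
$$

Then

$$
\min\{R_1-3\log\log V,\ R_2\}\le\rho_0\le R_1+5\log\log V .
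$$

When also $V\ge m^{5/2}$, we have $R_2\ge R_1$, and hence $\rho_0=\log(V/m^{3/2})+O(\log\log V)$.

## 5 Numerical Scope

We report no new experiments. The models in [19] have $\log(V/m)\approx2.1$, while their LoRA residuals have mean spans of 9.03 and 10.42. Corollary 4.3 suggests that no guarantee covering all residuals of those spans is available, even with the head fixed. It does not prove this for trained heads. The constants in Theorem 4.1 are also too large to certify models of this size.

Theorem 4.4 can be informative at current dimensions. Take $V=128{,}000$, $m=4096$, $n=64{,}000$, $\delta=2$, $N=1000$, $M=50$, and $\vartheta=0.33$. The false-positive rate is below $1\%$, and the right side of (3) is about $0.23$. These values are illustrative. We have not measured how often $\mathcal E$ occurs for trained models, and truncated sampling can remove the scored tail altogether.

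## 6 Conclusion

A fixed output head protects an active watermark in the tail of the next-token law. Against span-$R$ attacks on Gaussian heads, protection begins near rank $me^R$. For a Gaussian bias watermark under converged fine-tuning, the relevant scale is the width $m$. Verifiers intended for modified checkpoints therefore have a reason to score unlikely tokens separately.

Two gaps remain: the logarithmic factors in Corollary 4.3, and the exact location of the weak-watermark transition between $m^2/4$ and $m^2/2$.

## Appendix A. Proofs

We twice use the following observation. Let $f=\sum_i\alpha_ie^{r_i}$, with $\alpha_i\ge0$ not all zero. Choose the residual $r_i$ with probability proportional to $\alpha_i\langle q,e^{r_i}\rangle$. The averaged next-token law is then

$$
\bar q(v)=\frac{q(v)f(v)}{\langle q,f\rangle}.\tag{4}
$$

### Proof of Theorem 4.1

(a) Condition on the text and the verifier's randomness. The counted tokens are distinct, so their entries $G_{Y_t,j_t}$ are independent Bernoulli$(\gamma)$ variables. Hoeffding's inequality gives the bound.

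(b) *The good keys.* Fix a list $j$ and condition on the other columns of $G$. For $\beta\in\{0,1\}$, let $\mathcal H_\beta$ consist of the sets

$$
\Big\{v:\langle w_v,h\rangle+\beta b(v)+\sum_{i\ne j}G_{vi}s(i)>c\Big\}.
$$

The parameters range over $\mathbb R^{m+L}$. Increasing $c$ slightly shows that each set corresponds to an open cell in an arrangement of $V$ hyperplanes. Therefore

$$
|\mathcal H_\beta|\le\sum_{i\le m+L}\binom Vi\le\Big(\frac{eV}{m+L}\Big)^{m+L}.
$$

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,

$$
\sum_{v\in H}(\gamma-G_{vj})\le\sqrt{D|H|/2}\tag{5}
$$

for every $j$ and every $H=H_0\cap H_1$ with $H_\beta\in\mathcal H_\beta$. Fix such a key.

*One position.* Suppress $t$, and let $j=j_t$. Put

$$
a(v)=\nu(v)e^{-\widetilde s(j)G_{vj}}\le\nu(v),\qquad
x(v)=\langle w_v,\widetilde h\rangle+b(v)+\sum_{i\ne j}G_{vi}\widetilde s(i).
$$

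For positive constants $c_1,c_2$,

$$
a(v)=\min\big\{c_1e^{x(v)},\ c_2e^{x(v)-\langle w_v,h\rangle-b(v)}\big\}.
$$

Each level set $H_u=\{v:a(v)>u\}$ therefore satisfies (5). Let $\hat a=\min\{a,\lambda\}$. Since $\int_0^\lambda|H_u|\,du=\sum_v\hat a(v)\le1$, Cauchy–Schwarz gives

$$
\sum_v(\gamma-G_{vj})\hat a(v)\le\int_0^\lambda\sqrt{D|H_u|/2}\,du\le\sqrt{D\lambda/2}\le\gamma\kappa/8 .
$$

Let $\mu$ be the $\nu$-mass of the green tokens. By (1), the red tokens have $\hat a$-mass at least $1-\mu-\kappa/8$. Since the modification is active, the green tokens have $\hat a$-mass at most $e^{-\delta}\mu$. Hence

$$
\gamma(1-\mu-\kappa/8)-(1-\gamma)e^{-\delta}\mu\le\gamma\kappa/8 ,
$$

which gives $\mu\ge\gamma+3\kappa/4$.

Previously counted tokens have $\nu$-mass at most $M\lambda+\kappa/8\le\kappa/4$. Conditional on the past and on being counted, the token is thus green with probability at least $\gamma+\kappa/2$.

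*The sequence.* Let $I_t$ indicate that $Y_t$ is counted, and let $X_t=G_{Y_t,j_t}$. By Hoeffding's lemma,

$$
\exp\Big(\sum_{i\le t}I_i\big[\kappa(\gamma+\kappa/2-X_i)-\kappa^2/8\big]\Big)
$$

is a supermartingale. On the event in (b), its final value is at least $e^{M\kappa^2/8}$. Markov's inequality completes the proof of (b).

(c) We have $\nu\propto\bar p\,e^{d+r}$, so the span condition gives $\nu\le e^{R+B}/n\le\lambda$.

For the second condition, put $A=n\lambda>1$. For all $x\ge0$,

$$
(x-A)_+\log A\le x\log x-x+1 ,
$$

because the right side is nonnegative and has derivative at least $\log A$ on $[A,\infty)$. Substitute $x=\nu/\bar p$, average under $\bar p$, and use $A\bar p\le\lambda$. ∎

### Proof of Theorem 4.2

Fix a prefix, and shift $d$ by a constant so that $-B\le d\le0$. Put

$$
a^\star=e^{1-d},\qquad J=\lfloor e^{R-B-4}\rfloor,\qquad k=\lfloor\Gamma/R^2\rfloor .
$$

Let $T$ contain the $\min\{n_-,V\}$ likeliest tokens. Split it into blocks $T_1,\dots,T_J$ of size at most $k$.

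For a sign pattern $\sigma\in\{\pm1\}^T$, set $a(v)=a^\star(v)e^{\sigma(v)}\in[1,e^{B+2}]$. Define

$$
x_i(v)=\log\big(1+J(a(v)-1)\big)\quad\text{for }v\in T_i,
$$

and $x_i(v)=0$ elsewhere. Then $0\le x_i\le R-2$ and $\|x_i\|_2\le\sqrt\Gamma$. The average of the vectors $e^{x_i}$ equals $a$ on $T$ and $1$ elsewhere.

By norm duality,

$$
\min_{r\in U}\|r-x_i\|_\infty=\max_{0\ne y\perp U}\frac{\langle x_i,y\rangle}{\|y\|_1}\le\frac{\|x_i\|_2}{\sqrt\Gamma}\le1 .
$$

A minimizer $r_i$ has span at most $R$. The vector $f^\sigma=J^{-1}\sum_ie^{r_i}$ is within a factor $e$ of $a$ on $T$, and within a factor $e$ of $1$ elsewhere. Thus

$$
\sigma(v)\big(f^\sigma(v)-a^\star(v)\big)\ge0\ \text{ on }T,\qquad f^\sigma\le e\le a^\star\ \text{ off }T .
$$

The restriction $a^\star|_T$ lies in the convex hull of the vectors $f^\sigma|_T$. Otherwise some $y\in\mathbb R^T$ would satisfy $\langle y,(f^\sigma-a^\star)|_T\rangle<0$ for all $\sigma$, which fails when $\sigma$ agrees with the signs of $y$.

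Some convex combination $f$ therefore equals $a^\star$ on $T$ and is at most $a^\star$ elsewhere. Since $qa^\star$ is proportional to $p$, equation (4) gives $\bar q\ge p$ on $T$.

Draw a residual independently at every prefix of length below $N$, and store the resulting states. This produces a random choice of deterministic backbone. A continuation visits each prefix at most once, so the averaged sequence law has conditionals $\bar q_t$. It dominates the base law on sequences whose tokens all have rank at most $n_-$. The total variation distance is therefore at most the probability in (2). Some realization has TPR no larger than the average. ∎

### Proof of Corollary 4.3

The Kashin–Garnaev–Gluskin theorem [12, 14] says the following. With probability tending to one as $k\to\infty$, every $y$ in the kernel of a $k\times V$ Gaussian matrix satisfies

$$
\|y\|_2^2\le C\,\frac{\log(eV/k)}k\,\|y\|_1^2 .
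$$

Apply it to the transpose of $W$ restricted to $\ker SP$, a space of dimension at least $m/2$. This gives $\Gamma\ge cm/\log V$, which exceeds $R^2$ for large $V$. The attack in Theorem 4.2 is active. By (2), a successful verifier needs $N\overline\tau(n_-)\ge1/2$. This is the lower bound.

For the upper bound, apply Theorem 4.1 with $\eta/2$. Choose a constant $M$ with $e^{-M\kappa^2/8}\le\eta/16$, and put $n=\lceil e^{R+B}/\lambda\rceil=O(me^R\log V)$. We may assume $\underline\tau(n)>0$. Modify the verifier so that it also flags texts with fewer than $M$ counts. Its miss probability is at most $\eta/16$.

Under the base law, each position before stopping is counted with probability at least $\underline\tau(n)(1-M/n)\ge\underline\tau(n)/2$. For $N=\lceil16M/\underline\tau(n)\rceil$, Markov's inequality bounds the probability of fewer than $M$ counts by $1/8$. By Theorem 4.1(a) and Markov's inequality, the remaining false-positive probability is at most $1/8$, except on a set of keys of probability $\eta/2$.

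The last two claims follow by substitution and by monotonicity of $N^\star$. ∎

### Proof of Theorem 4.4

*Sensitivity at a prefix.* Let the columns of $A$ form a basis of $\operatorname{span}(\mathbf 1,\operatorname{col}W)$. Because $\pi$ has full support, the minimizing law exists and is unique. It is determined by

$$
\widetilde q=e^{A\beta+b+\delta g},\qquad A^\top\widetilde q=A^\top\pi .
$$

Put $Q=\operatorname{diag}(\widetilde q)$, and let $\Pi$ be the orthogonal projection onto $\operatorname{col}(Q^{1/2}A)$. The implicit function theorem shows that $\widetilde q$ is smooth in $g$, with

$$
\nabla_g\widetilde q=\delta\Sigma,\qquad \Sigma=Q^{1/2}(I-\Pi)Q^{1/2}.
$$

Consequently,

$$
\mathbb E_{Y\sim\widetilde q}\|\nabla_g\log\widetilde q(Y)\|_2^2=\delta^2\operatorname{tr}(\Sigma Q^{-1}\Sigma)=\delta^2\operatorname{tr}\Sigma\le\delta^2 .
$$

These gradients are martingale differences along the text. The gradient of the sequence log-likelihood therefore has second moment at most $\delta^2N$.

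*The $i$th count.* Fix $i\le M$. Let $F_x(g)$ be the probability that the $i$th counted token immediately follows the prefix $x$. Discard prefixes for which this is impossible. The remaining $F_x$ are positive and smooth. The events are disjoint and are defined without $g$, so Cauchy–Schwarz gives

$$
\sum_xF_x\le1,\qquad\sum_x\frac{\|\nabla F_x\|_2^2}{F_x}\le\delta^2N.\tag{6}
$$

Fix $x$, and let $T$ be its scored set. From now on, differentiate only in the coordinates $g_T$. Put $\phi=\widetilde q|_T$ and $\omega=\phi/\|\phi\|_2=\nu/\|\nu\|_2$. Then

$$
\nabla\omega=\delta(I-\omega\omega^\top)\Sigma_{TT}/\|\phi\|_2 .
$$

Since $0\preceq\Sigma_{TT}\preceq\operatorname{diag}(\phi)$, we have $\|\Sigma_{TT}\|_F\le\|\phi\|_2$, and so $\|\nabla\omega\|_F\le\delta$. Also $\sum_v\Pi_{vv}^2\le m+1$, which gives

$$
\operatorname{tr}\Sigma_{TT}=\sum_{v\in T}\phi(v)(1-\Pi_{vv})\ge\|\phi\|_1-\sqrt{m+1}\,\|\phi\|_2 .
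$$

It follows that

$$
\operatorname{div}\omega\ge\delta\big(\|\nu\|_2^{-1}-\sqrt{m+1}-1\big).\tag{7}
$$

We use the second-order Stein inequality [4, 20]. For a standard Gaussian vector $g$ and a smooth field $\psi$ for which the right side is finite,

$$
\mathbb E\big(\langle g,\psi\rangle-\operatorname{div}\psi\big)^2\le\mathbb E\|\psi\|_2^2+\mathbb E\|\nabla\psi\|_F^2 .
$$

Apply it in the coordinates $g_T$ to $\psi_x=\sqrt{F_x}\,\omega$. With $\Xi_x=\langle g_T,\omega\rangle-\operatorname{div}\omega$, we have

$$
\sqrt{F_x}\,\Xi_x=\langle g_T,\psi_x\rangle-\operatorname{div}\psi_x+\frac{\langle\omega,\nabla F_x\rangle}{2\sqrt{F_x}},
\qquad
\|\nabla\psi_x\|_F\le\delta\sqrt{F_x}+\frac{\|\nabla F_x\|_2}{2\sqrt{F_x}} .
$$

Minkowski's inequality and (6) yield

$$
\Big(\sum_x\mathbb E[F_x\Xi_x^2]\Big)^{1/2}\le1+\delta+\delta\sqrt N.\tag{8}
$$

Let $\Xi_i$ be the value of $\Xi_x$ at the realized $i$th count, and zero if there is none. The left side of (8) is its $L^2$ norm.

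*Averaging the counts.* Let $I_i$ indicate that the $i$th count exists and has $\|\nu\|_2^2\le1/n$. Let $X_i$ be its score and $\mu_i=\langle g,\nu\rangle$. When $I_i=1$, inequality (7) gives

$$
\mu_i\ge\delta\Big(1-\sqrt{\tfrac{m+1}n}\Big)-\frac{\delta+|\Xi_i|}{\sqrt n}.
$$

Given the key, the position of the $i$th count, and the preceding text, the counted token has law $\nu$. Hence the variables $I_i(X_i-\mu_i)$ are martingale differences. When $I_i=1$, Jensen's inequality and Cauchy–Schwarz give

$$
\sum_v\nu(v)g_v^2\le8\log\sum_v\nu(v)e^{g_v^2/8}\le4\log\Big(\frac1n\sum_ve^{g_v^2/4}\Big).
$$

The last expression is always nonnegative, and its mean is at most $4\log(\sqrt2V/n)$. This bounds the second moment of each martingale difference.

On $\mathcal E\cap\{\bar X<\vartheta\}$, we must have

$$
\frac1M\sum_{i\le M}\frac{\delta+|\Xi_i|}{\sqrt n}+\Big|\frac1M\sum_{i\le M}I_i(X_i-\mu_i)\Big|>\Delta .
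$$

The $L^2$ norm of the left side is at most the expression in parentheses in (3). Apply Markov's inequality to its square. ∎

### Proof of Proposition 4.5

If $e^{-d}\in\mathcal K_R$, apply (4) with $f=e^{-d}$ at every prefix. This gives $\bar q_t=p_t$.

The cone $\mathcal K_R$ is generated by the compact set $\{\operatorname{softmax}(Wu):\operatorname{osc}(Wu)\le R\}$ in the simplex, so it is closed. If $e^{-d}\notin\mathcal K_R$, separation gives $y$ with

$$
f_y(u):=\sum_vy_ve^{\langle w_v,u\rangle}\ge0\ \text{ whenever }\operatorname{osc}(Wu)\le R,\qquad\langle y,e^{-d}\rangle<0.\tag{9}
$$

Give token $v$ the score $y_v/q_t(v)$, which is uniformly bounded. Under a modification, its conditional mean is $f_y(u)/\langle q_t,e^{Wu}\rangle\ge0$. Under the base law, the mean is $\langle y,e^{-d}\rangle/\langle q_t,e^{-d}\rangle$, which is below a negative constant. Azuma's inequality completes the proof. ∎

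We record one consequence. Suppose $y\ne0$, $\sum_vy_v=0$, and $f_y(u)\ge0$ whenever $\operatorname{osc}(Wu)\le R$. Then $d=\delta\mathbf 1_{\{y>0\}}$ satisfies (9), so

$$
\rho(\delta\mathbf 1_{\{y>0\}})\ge R\quad\text{for every }\delta>0.\tag{10}
$$

### Proof of Theorem 4.6

Affine spanning makes $\operatorname{osc}(Wu)$ a norm on $\mathbb R^m$. Constants in this proof depend on $W$.

(a) An invertible affine map of the rows preserves $\mathcal K_R$ and $k$. We may therefore assume $\|w_v\|_2=1$.

For the upper bound, suppose $0\le d\le\delta$ and $e^{-d}\notin\mathcal K_R$, with $R\le1$. Take $y$ from (9), scaled so that $\|y\|_1=1$. Then $\sum_vy_v\le\langle y,1-e^{-d}\rangle\le\delta$.

Average over the ball $\|u\|_2\le R/2$, on which $f_y\ge0$. By rotation invariance, every $e^{\langle w_v,u\rangle}$ has the same average, which is at most $2$. The average of $|f_y|$ is therefore at most $2\delta$.

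The degree-$k$ Taylor polynomial of $f_y$ has coefficients $\sum_vy_vw_v^\alpha/\alpha!$. By interpolation, the map from $y$ to these coefficients is injective. By rescaling and equivalence of norms, the polynomial has average absolute value at least $cR^k$ on the ball. The Taylor remainder is $O(R^{k+1})$. Thus $R^k\le C\delta$ whenever $R$ is small, which proves $\rho^\star(\delta)=O(\delta^{1/k})$.

For the lower bound, minimality of $k$ gives $y$ with $\|y\|_1=1$ that annihilates all polynomials of degree below $k$. In particular $\sum_vy_v=0$. For $\operatorname{osc}(Wu)\le R\le1$, Taylor's theorem gives

$$
|f_y(u)|\le CR^k\sum_ve^{\langle w_v,u\rangle}.
$$

Hence $y'=y+CR^k\mathbf 1$ has nonnegative inner product with every element of $\mathcal K_R$. For $d=\delta\mathbf 1_{\{y>0\}}$,

$$
\langle y',e^{-d}\rangle\le-\tfrac12(1-e^{-\delta})+CVR^k .
$$

This is negative when $\delta\le1$ and $R^k\le c\delta$.

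(b) Consider the subspace of matrices $H_y=\sum_vy_vw_vw_v^\top$ with $y\perp\operatorname{span}(\mathbf 1,\operatorname{col}W)$. Suppose it contains no positive definite matrix. Separation then gives a nonzero $C\succeq0$ orthogonal to it. The values $w_v^\top Cw_v$ agree with an affine function of $w_v$, contrary to the hypothesis.

Thus some $H_y$ is positive definite. For this $y$, we have $f_y(u)=\frac12u^\top H_yu+O(\|u\|_2^3)\ge0$ near zero. Apply (10). ∎

### Proof of Theorem 4.7

Almost surely, the rows impose independent conditions on quadratic polynomials until the dimension $(m+1)(m+2)/2$ is exhausted. This proves (b), by Theorem 4.6(b). It also shows that $k=2$ in (a).

For $V\le(1-\varepsilon)m^2/4$, the ellipsoid fitting theorem [9, 17] gives, with probability tending to one, a matrix $C\succeq0$ with $w_v^\top Cw_v=1$ for all $v$. We may take $C\succ0$. To see this, condition on the directions $\hat w_v=w_v/\|w_v\|_2$. The vector $(\|w_v\|_2^{-2})_v$ has a density, so it almost surely avoids the boundary of the convex cone $\{(\hat w_v^\top C\hat w_v)_v:C\succeq0\}$. Interior points of this cone are images of positive definite matrices. Theorem 4.6(a) now proves (a).

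For (c), write $\Lambda=\log V$ and $A=[\mathbf 1,W]$. Standard Gaussian concentration and union bounds [21] give, with probability tending to one,

$$
\big|\|w_v\|_2^2-m\big|\le C\sqrt{m\Lambda},\qquad|\langle w_v,w_{v'}\rangle|\le C\sqrt{m\Lambda}\quad(v\ne v'),
$$

$$
A^\top A\succeq\tfrac V2I,\qquad\|W_T\|_{\rm op}^2\le C_0(m+|T|\Lambda)\quad\text{for every token set }T.\tag{11}
$$

**Upper bound.** Put $R=R_1+5\log\Lambda$. It suffices to show that $\mathbf 1$ is interior to $\mathcal K_R$.

Otherwise a supporting hyperplane gives $y$ with $\|y\|_1=1$, $\sum_vy_v=0$, and $f_y\ge0$ on the span ball. Since $f_y$ has a minimum at zero, $W^\top y=0$ and $H_y\succeq0$. Moreover,

$$
\operatorname{tr}H_y=\sum_vy_v(\|w_v\|_2^2-m)\le C\sqrt{m\Lambda}.
$$

The tokens with $y_v\le-1/(4V)$ have total weight $\sum|y_v|\ge1/4$. There are two cases.

- If there are at least $m$ such tokens, apply (11) to $m$ of them. One satisfies $w_v^\top H_yw_v\le C\Lambda\operatorname{tr}H_y$.
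- Otherwise one has $|y_v|\ge1/(4m)\ge m/(4V)$, and it satisfies $w_v^\top H_yw_v\le2m\operatorname{tr}H_y$.

In both cases,

$$
y_v\le-\frac1{4V},\qquad w_v^\top H_yw_v\le CV\Lambda|y_v|\operatorname{tr}H_y .
$$

Take $a=R-1$ and $u=aw_v/\|w_v\|_2^2$. The $v$th entry of $Wu$ is $a$. All other entries are $O(\Lambda^{3/2}/\sqrt m)$, so the span is at most $R$. Expanding to second order gives

$$
\begin{aligned}
f_y(u)&\le\tfrac12u^\top H_yu+y_v\big(e^a-1-a-\tfrac{a^2}2\big)+C\Lambda^{9/2}m^{-3/2}\\
&\le|y_v|\big(CV\Lambda^{9/2}m^{-3/2}-\tfrac12e^a\big).
\end{aligned}
$$

This is negative because $e^a=V\Lambda^5/(em^{3/2})$, a contradiction.

**Lower bound.** Put $R=\min\{R_1-3\log\Lambda,R_2\}$. We construct a vector $y$ to which (10) applies.

*The score.* Let $\xi_v=\pm1$ according to whether $\|w_v\|_2$ is above or below its population median. Let $A\beta$ be the projection of $\xi$ onto $\operatorname{col}A$, and set $y=\xi-A\beta$.

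The summands of $A^\top\xi$ are independent and centered, so $\mathbb E\|A^\top\xi\|_2^2=V(m+1)$. By (11),

$$
\|A\beta\|_2=O_P(\sqrt m),\qquad\|A\beta\|_\infty=O_P(m/\sqrt V)=o_P(1).
$$

We may thus assume $y\ne0$ and $\|y\|_\infty\le2$. Since $A^\top y=0$,

$$
f_y(u)=\sum_vy_v\varphi(\langle w_v,u\rangle),\qquad\varphi(x)=e^x-1-x .
$$

*The mean.* For a unit vector $\omega$ and $s\ge0$, let

$$
\mu(s)=\mathbb E[\xi_v\mathbf 1\{\langle w_v,\omega\rangle>s\}].
$$

Conditional on $\|w_v\|_2$, the probability of this event is nondecreasing in the norm. Hence $\mu(s)\ge0$.

Let $\zeta$ be one coordinate of a uniform unit vector, and put $F(\varrho)=\mathbb E\min\{(\varrho\zeta)_+,1\}^2$. This function is nondecreasing, and on $[\sqrt m/2,2\sqrt m]$,

$$
F'(\varrho)=2\varrho\,\mathbb E[\zeta^2;\,0<\varrho\zeta<1]\ge c/\sqrt m .
$$

Since $\|w_v\|_2-\sqrt m$ has a nondegenerate normal limit,

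$$
\int_0^1s\mu(s)\,ds=\tfrac12\,\mathbb E\big|F(\|w_v\|_2)-F(\text{median})\big|\ge c/\sqrt m.\tag{12}
$$

*The fluctuations.* Write $H(\omega,s)=\{v:\langle w_v,\omega\rangle>s\}$, and define

$$
Z(s)=\sup_\omega\Big|\frac1V\sum_{v\in H(\omega,s)}\xi_v-\mu(s)\Big|+\sup_\omega\Big|\frac{|H(\omega,s)|}V-(1-\Phi(s))\Big| .
$$

We use a local VC bound [6, Theorem 13.7]. For sets of VC dimension $O(m)$ and probability at most $p$, the expected maximal deviation of the empirical measure of $V$ samples is

$$
O\Big(\sqrt{p\log(e/p)\,m/V}+m\Lambda/V\Big).
$$

Apply it to the halfspaces intersected with $\{\xi=1\}$ and with $\{\xi=-1\}$, taking $p=e^{-s^2/2}$. This gives

$$
\mathbb EZ(s)\le C\epsilon(s),\qquad\epsilon(s)=e^{-s^2/5}\sqrt{m/V}+m\Lambda/V .
$$

Cauchy–Schwarz bounds the contribution of the projection:

$$
\frac1V\Big|\sum_{v\in H(\omega,s)}(A\beta)_v\Big|\le O_P(1)\sqrt{\frac mV\big(e^{-s^2/2}+Z(s)\big)} .
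$$

Hence, for a single $C_1=O_P(1)$ and all $\omega,s$,

$$
\frac1V\sum_{v\in H(\omega,s)}y_v\ge\mu(s)-C_1\big(Z(s)+\epsilon(s)\big).\tag{13}
$$

At $s_1=\sqrt{\log(V/m)}$, we have $\epsilon(s_1)=o(1-\Phi(s_1))$. So, with probability tending to one, every $H(\omega,s_1)$ is nonempty. Any nonzero $u=\sigma\omega$ of span at most $R$ then satisfies

$$
\|Wu\|_\infty\le R,\qquad\sigma\le\frac R{2s_1}\le\sigma_*:=\sqrt{\tfrac13\log(V/m^2)} .
$$

*Large coordinates.* Put $x_v=\langle w_v,\omega\rangle$ and $s_2=\sqrt{2C_0\Lambda}$. Applying (11) to $T=\{v:|x_v|>s_2\}$ gives

$$
\sum_{v\in T}x_v^2\le C_0m+\tfrac12\sum_{v\in T}x_v^2 ,
$$

so this sum is at most $2C_0m$.

Clip each $x_v$ to $[-s_3,s_3]$, where $s_3=\min\{s_2,R/\sigma\}\ge1$, and call the result $\bar x_v$. Only coordinates in $T$ change. On $[-R,R]$ we have $0\le\varphi(x)\le e^Rx^2/2$. Clipping therefore changes $f_y(u)/V$ by at most

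$$
2C_0\sigma^2e^Rm/V=o(\sigma^2/\sqrt m).
$$

*The clipped sum.* We have

$$
\varphi(\sigma\bar x_v)=\int_0^{s_3}\Big[\sigma(e^{\sigma s}-1)\mathbf 1\{x_v>s\}+\sigma(1-e^{-\sigma s})\mathbf 1\{-x_v>s\}\Big]ds .
$$

Both kernels lie in $[0,\sigma^2se^{\sigma s}]$, and the first is at least $\sigma^2s$. By (12) and (13),

$$
\frac1V\sum_vy_v\varphi(\sigma\bar x_v)\ge\sigma^2\Big(\frac c{\sqrt m}-2C_1X\Big),
$$

where

$$
X=\int_0^{s_2}s\min\{e^{\sigma_*s},e^R\}\big(Z(s)+\epsilon(s)\big)\,ds .
$$

The variable $X$ does not depend on $u$, and

$$
\begin{aligned}
\mathbb EX&\le C(1+\sigma_*)e^{5\sigma_*^2/4}\sqrt{m/V}+Cm\Lambda^2e^R/V\\
&\le\frac C{\sqrt m}\Big[(1+\sigma_*)(V/m^2)^{-1/12}+\Lambda^{-1}\Big]=o(m^{-1/2}).
\end{aligned}
$$

With probability tending to one, $f_y\ge0$ on the whole span ball. Equation (10) gives $\rho_0\ge R$. ∎
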